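# Kernel estimation of discontinuous regression functions without independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel estimator is constructed for a regression function observed at $n$ equispaced points, with at most $J$ jumps lying at least $d$ apart and with bounded derivatives of orders $0,\dots,k$ between them. The parameters of the class are taken as known. Suppose that the errors have bounded variances and that any $q$ of them are independent, where $q$ is even. For $2\le J\le n$ and $0\le d\le 1/J$, the minimax mean integrated squared error is shown to be of exact order
$$n^{-2k/(2k+1)}+(J/n)\min\{(Jd)^{-2/q},(n/J)^{2/(q+2)}\},$$
with an additional term $(J/n)\log(n/J)$ when $q=2$. The lower bound holds even for errors with normal marginals and known joint law. In particular, the rate for smooth curves can be guaranteed uniformly over curves with two arbitrarily placed jumps if and only if the order of independence is at least $4k$. Exact rates are also obtained under a moment bound on partial sums of the errors, which allows long memory, apart from one boundary case.

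*Keywords:* Change-points, limited independence, long memory, $L_2$ convergence, minimax rate, one-sided kernel, uncorrelated errors.

## 1. Introduction

We study how much independence is needed to estimate a curve with jumps as accurately as a smooth curve. Suppose that
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad E(\varepsilon_i)=0,\quad 1\le i\le n. \tag{1}$$
If $g$ has $k$ bounded derivatives, an ordinary kernel estimator has mean integrated squared error $O(n^{-2k/(2k+1)})$. For this it is enough that the errors be uncorrelated with bounded variances. Estimators that accommodate jumps are nonlinear, and their analysis has used much more than this.

Following Müller (1992), Kang, Koo and Park (2000) considered a fixed function $g=f+\Delta 1_{[\tau,1]}$ with $f\in\mathcal C^k([0,1])$, and independent errors of finite variance. Their Theorem 1(b) gives integrated squared error $O_p(n^{-2k/(2k+1)})$ for a jump-adjusted kernel estimator. In Gaussian white noise, Oudshoorn (1998) attained Pinsker's constant with finitely many jumps. Spokoiny (1998) gave pointwise bounds for adaptively chosen windows. Hall, McKay and Turlach (1996) and Hall, Kerkyacharian and Picard (1999) studied wavelet estimators when the number of discontinuities grows.

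For dependent data, the closest results concern wavelet estimators. Wang (1996), Johnstone and Silverman (1997) and Beran and Shumeyko (2012) assume Gaussian processes. Li and Xiao (2007) allow functions of such processes, and Truong and Patil (2001) assume mixing. Lavielle and Moulines (2000) work with variance bounds on partial sums, but estimate the change-points of a fixed step function.

The present paper determines the minimax rate without stationarity, mixing or joint normality. The improvements on the theorem of Kang, Koo and Park are as follows.

* The rate $n^{-2k/(2k+1)}$ is attained in expectation, uniformly in $g$, for errors that are only uncorrelated with bounded variances. The derivatives may jump as well, and jump sizes need not be bounded below.
* For such errors, $J\ge2$ jumps at least $d$ apart leave this rate unchanged if and only if both $J\log n$ and $1/d$ are $O(n^{1/(2k+1)})$.
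* When these conditions fail, the exact rate is found, together with its dependence on the order of independence. With two unrestricted jumps and pairwise independent normal errors, it can be as slow as $n^{-1/2}$.

The estimator is different from theirs. At each point it chooses between a left and a right kernel estimate, keeping the one that stays stable longer as the bandwidth is halved. If jumps can be close together, the result is then used to correct estimates with larger bandwidths.

Section 2 gives the assumptions and the rule for choosing a side. Section 3 defines the curve estimator and states the upper and lower bounds. Examples are given in Section 4, remarks in Section 5 and proofs in Section 6.

## 2. Jump-side detection

Fix an integer $k\ge1$ and $M>0$. Throughout, $J$ is an integer with $1\le J\le n$, and $0\le d\le 1/J$. We write $g\in\mathcal G(J,d)$ if there are points and functions
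$$0=\tau_0<\tau_1<\dots<\tau_{J_0+1}=1,\qquad f_0,\dots,f_{J_0}\in\mathcal C^k([0,1]),\qquad 0\le J_0\le J,$$
such that

* $\tau_{j+1}-\tau_j\ge d$ and $|f_j^{(l)}|\le M$ for all $j$ and $0\le l\le k$;
* for each $t$, $g(t)=f_j(t)$ for some $j$ with $t\in[\tau_j,\tau_{j+1}]$.

The case $d=0$ puts no restriction on the locations.

Let $\|X\|_q=(E|X|^q)^{1/q}$, and fix $q\ge2$, $0<\alpha\le1$ and $\sigma>0$. Either of the following assumptions will suffice.

**(A)** $\|\sum_{i\in I}\varepsilon_i\|_q\le\sigma|I|^{1-\alpha/2}$ for every set $I$ of consecutive indices.

**(B)** $\alpha=1$, $q$ is an even integer, $Var(\varepsilon_i)\le\sigma^2$, and the errors are $q$-wise independent, that is, any $q$ or fewer of them are independent.

Uncorrelated errors with variances at most $\sigma^2$ satisfy (A) with $q=2$ and $\alpha=1$. Assumption (B) requires no moment beyond the second. Below, $c$ and $C$ denote positive constants depending only on $k,M,q,\alpha,\sigma$, and
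$$v(h)=(nh)^{-\alpha/2}.$$

Let $K$ be the polynomial of degree less than $k$ with $\int_0^1K(u)du=1$ and $\int_0^1u^lK(u)du=0$ for $1\le l<k$. Put $Y(u)=Y_i$ on $((i-1)/n,i/n]$ and extend $Y(\cdot)$ with period one. The boundary is thereby treated as one more change-point. For $1/n\le h\le1$, define the one-sided estimates
$$\hat g_h^\pm(t)=\int_0^1K(u)\,Y(t\pm hu)\,du. \tag{2}$$
Under (B), each $Y_i$ in (2) is first replaced by the nearest point of $[-(nh)^{1/2},(nh)^{1/2}]$.

For given $t$ and $h$, put
$$\mathcal H=\{h,h/2,h/4,\dots\}\cap[1/n,1],\qquad D=|\hat g_h^+(t)-\hat g_h^-(t)|.$$
Let $\eta^\pm$ be the largest $\eta\in\mathcal H$ with $|\hat g_\eta^\pm(t)-\hat g_h^\pm(t)|>D/3$, and let $\eta^\pm=0$ if there is none. Define
$$\tilde g_h(t)=\begin{cases}\hat g_h^-(t)&\text{if }\eta^-<\eta^+,\\ \hat g_h^+(t)&\text{otherwise.}\end{cases} \tag{3}$$

The use of competing one-sided fits goes back to McDonald and Owen (1986) and Hall and Titterington (1992). Qiu (2003) and Gijbels, Lambert and Qiu (2007) choose among them by residual sums of squares. Rule (3) compares only kernel averages, and this is why a bound on partial sums is enough.

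**Lemma 1** *Assume (A) or (B). Let $g\in\mathcal G(J,d)$ and $1/n\le h\le\min\{d/3,\,n^{-\alpha/(2k+\alpha)}\}$. If $t\in[0,1]$ is at distance $x\ge3/n$ from $\{\tau_0,\dots,\tau_{J_0+1}\}$, then*
$$\|\tilde g_h(t)-g(t)\|_q\le C\,v(\min\{h,x\}).$$

## 3. Curve estimation and asymptotic results

Define the effective separation $a$ by
$$a=\max\{d,a^*\},\qquad a^*=\frac1J\Big(\frac Jn\Big)^{\alpha q/(\alpha q+2)},$$
so that $1/n\le a^*\le a\le1/J$. Put
$$b=\min\{n^{-\alpha/(2k+\alpha)},1/J\},\qquad b_0=\min\{b,\max(a/3,1/n)\},\qquad b_j=2^jb_0,$$
and let $m$ be the largest integer with $b_m\le b$. The preliminary estimates are $T_0=\tilde g_{b_0}(t)$ and $T_j=\hat g^+_{b_j}(t)$ for $1\le j\le m$. Their tolerances are $\lambda_m=0$ and $\lambda_j=\lambda(b_j)$ for $j<m$, where
$$\lambda(h)=v(h)(Jh)^{-1/q}.$$

Starting from $T_m^*=T_m$, compute
$$T_j^*=\text{the point of }[T_j-\lambda_j,\,T_j+\lambda_j]\text{ nearest to }T_{j+1}^*,\qquad j=m-1,\dots,0. \tag{4}$$
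The proposed estimator $\hat g^*(t)$ is the point of $[-M,M]$ nearest to $T_0^*$. Step (4) is a variant of the bandwidth comparisons of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997).

If $d\ge3n^{-\alpha/(2k+\alpha)}$, then $m=0$. The estimator is then just (3) with bandwidth $n^{-\alpha/(2k+\alpha)}$, truncated at $\pm M$, and it does not involve $J$, $d$ or $q$.

Let $\gamma=1-\alpha-2/q$ and
$$\rho=n^{-2k\alpha/(2k+\alpha)}+\Big(\frac Jn\Big)^{\alpha}\max\{1,(Ja)^\gamma\}+1_{\{\alpha=1,\,q=2\}}\frac Jn\log\frac nJ. \tag{5}$$
For $\alpha=1$ this reads
$$\rho=n^{-2k/(2k+1)}+\frac Jn\min\Big\{(Jd)^{-2/q},\Big(\frac nJ\Big)^{2/(q+2)}\Big\}+1_{\{q=2\}}\frac Jn\log\frac nJ, \tag{6}$$
where $(Jd)^{-2/q}=\infty$ if $d=0$.

**Theorem 1** *Assume (A) or (B), and $\gamma\ne0$, which is automatic if $\alpha=1$ or $q=2$. Then, for all $1\le J\le n$ and $0\le d\le1/J$,*
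$$\sup_{g\in\mathcal G(J,d)}E\int_0^1|\hat g^*(t)-g(t)|^2dt\le C\rho.$$

The setting of Kang, Koo and Park (2000) is contained in the case $J=1$, $d$ fixed, $q=2$, $\alpha=1$. The next theorem shows that the bound cannot be improved once two jumps are allowed.

**Theorem 2** *Let $q\ge2$, $0<\alpha\le1$, $2\le J\le n$ and $0\le d\le1/J$. There is a joint law of the errors, satisfying (A) and not depending on $g$, under which every estimator $\hat g$ has*
$$\sup_{g\in\mathcal G(J,d)}E\int_0^1|\hat g(t)-g(t)|^2dt\ge c\rho.$$
*If $\alpha=1$, the errors can be taken $\lfloor q\rfloor$-wise independent and $\mathcal N(0,\sigma_0^2)$, where $\sigma_0/\sigma\in(0,1]$ depends only on $q$. For even $q$ they then satisfy (B) as well.*

By the minimax risk we mean the infimum, over estimators, of the largest risk over $\mathcal G(J,d)$ and over a stated class of error laws. In the following corollary $J$ and $d$ may depend on $n$.

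**Corollary 1** *Let $2\le J\le n$ and $0\le d\le 1/J$, and let the errors have variances at most $\sigma^2$.*

*(a) For uncorrelated errors, and also for pairwise independent errors, the minimax risk is $O(n^{-2k/(2k+1)})$ if and only if $J\log n=O(n^{1/(2k+1)})$ and $1/d=O(n^{1/(2k+1)})$.*

*(b) Under (A) or (B) with $\alpha=1$ and $q>2$, the condition $1/d=O(n^{1/(2k+1)})$ alone is sufficient.*

*(c) For $d=0$ and $r$-wise independent errors with $r$ even, the minimax risk is of exact order $n^{-2k/(2k+1)}+(J/n)^{r/(r+2)}$.*

*(d) For $d=0$, fixed $J$ and $r$-wise independent errors with any fixed integer $r\ge2$, the minimax risk is $O(n^{-2k/(2k+1)})$ if and only if $r\ge4k$.*

All four parts follow from (6). In (a), the middle term is $\min\{1/(nd),(J/n)^{1/2}\}$, and $n^{-1/2}$ is of larger order than $n^{-2k/(2k+1)}$. This gives the condition on $d$. Since $J\le1/d$, $\log(n/J)$ is then of order $\log n$. In (b), the middle term is at most $1/(nd)$. In (c), take $q=r$. In (d), use Theorem 1 with $q=4k$ and Theorem 2 with $q=r$.

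## 4. Examples

*Limited independence.* Take $k=2$, $J=2$ and $d=0$. For $r$-wise independent errors with bounded variances, the minimax rates are as follows.

| $r$ | 2 | 4 | 6 | 8 or more |
|---|---|---|---|---|
| rate | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-4/5}$ |

The first entry has a simple explanation. Pairwise independent errors can produce, with probability bounded away from zero, a false plateau of fixed height and width $n^{-1/2}$ that cannot be told from a real one.

For uncorrelated errors, the linear estimator (2) has risk $O(h^{2k}+Jh+1/(nh))$. This is $O((J/n)^{1/2})$ at $h=(nJ)^{-1/2}$. Hence, for $J\ge2$ unrestricted jumps and pairwise independent errors, no nonlinear method improves on the worst-case rate of ordinary kernel smoothing.

*Martingale differences.* By Burkholder's inequality, martingale differences with bounded $q$th moments satisfy (A) with $\alpha=1$. If $q\ge4k$, then $O(n^{(1-4k/q)/(2k+1)})$ unrestricted jumps leave the rate for smooth curves unchanged.

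*Long memory.* Suppose that $|Cov(\varepsilon_i,\varepsilon_j)|$ is at most a constant times $(1+|i-j|)^{-\alpha}$, with $\alpha<1$. Then (A) holds with $q=2$, and the risk is $O(n^{-2k\alpha/(2k+\alpha)}+(nd)^{-\alpha})$. The first term is the usual long-memory rate for smooth curves; see Hall and Hart (1990). If the errors are also jointly normal, (A) holds for every $q$. Taking $q>2/(1-\alpha)$ gives risk $O(n^{-2k\alpha/(2k+\alpha)}+(J/n)^\alpha)$, with no separation condition and no logarithmic factor.

## 5. Concluding remarks

For $J\ge2$ and $\gamma\neq0$, Theorems 1 and 2 agree up to constants for every sample size. When $\gamma=0$, the proof of Theorem 1 gives an extra factor $1+\log\{1/(Ja)\}$ in the second term of (5), and we have not determined the exact rate there. For $J=1$ only the upper bound is claimed.

Powers similar to $(Jd)^{-2/q}$ occur for sparse vectors observed with independent heavy-tailed noise; see Comminges, Collier, Ndaoud and Tsybakov (2021). Here they arise from dependence alone, since each error can be normal. The least favourable laws depend on $n$, $J$ and $d$, and are not required to be stationary.

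The estimator uses $k$, $\alpha$ and $M$, and in general also $q$, $J$ and $d$. Adaptation to these quantities, exact constants and numerical performance are not studied here.

## 6. Proofs

We use the inequality of Rosenthal (1970). For independent centred variables $X_i$ and $q\ge2$,
$$E\Big|\sum X_i\Big|^q\le C_q\Big\{\Big(\sum EX_i^2\Big)^{q/2}+\sum E|X_i|^q\Big\}\le 2C_q\Big(\sum\|X_i\|_q^2\Big)^{q/2}. \tag{7}$$
Put
$$\omega(h)=Jh\,\lambda(h)^2=(J/n)^\alpha(Jh)^\gamma.$$
The second term of (5) equals $\max\{\omega(a),\omega(1/J)\}$. The function $\lambda$ is decreasing, and $\lambda(a^*)=1$.

### 6.1. Proof of Theorem 1

We first move the change-points to the design grid. Choose $j(i)$ with $t_i\in[\tau_{j(i)},\tau_{j(i)+1}]$ and $g(t_i)=f_{j(i)}(t_i)$. This index is nondecreasing in $i$. Let $g^\circ=f_{j(i)}$ on $((i-1)/n,i/n]$, extended with period one. Its pieces have endpoints
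$$\tau_j^\circ=n^{-1}\#\{i:j(i)<j\}\in[\tau_j-1/n,\tau_j].$$
Hence $\int_0^1(g-g^\circ)^2\le4M^2J/n\le C\rho$, and it suffices to bound the risk for estimating $g^\circ$.

Let $\mathcal T$ be the set of integer translates of the $\tau_j^\circ$, and let $x(t)$ be the distance from $t$ to $\mathcal T$. There are at most $2J$ points of $\mathcal T$ per period, so
$$\text{meas}\{t\in[0,1]:x(t)<h\}\le4Jh. \tag{8}$$

**Lemma 2** *For all $t$ and $1/n\le h\le1$,*
$$\Big\|\hat g_h^\pm(t)-\int_0^1K(u)g^\circ(t\pm hu)du\Big\|_q\le Cv(h).$$

*Proof.* On $((i-1)/n,i/n]$ we have $|g^\circ-g(t_i)|\le M/n\le Mv(h)$. It remains to compare (2) with the same average of the values $g(t_i)$.

Under (A), let $\varepsilon(\cdot)$ be the periodic step function formed from the errors, and put $W(u)=\int_0^u\varepsilon(t\pm hs)ds$ for $0\le u\le1$. Then $nhW(u)$ consists of at most two sums over at most $nh$ consecutive indices, and at most two fractions of single errors. So $\|W(u)\|_q\le4\sigma v(h)$. The error term in (2) equals $K(1)W(1)-\int_0^1K'(u)W(u)du$, and the bound follows.

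Under (B), the estimate is a weighted sum of at most $3nh$ truncated responses $\bar Y_i$, with weights bounded by $C/(nh)$. These responses satisfy
$$|E\bar Y_i-g(t_i)|\le\frac{M^2+\sigma^2}{(nh)^{1/2}},\qquad Var(\bar Y_i)\le\sigma^2,\qquad E|\bar Y_i-E\bar Y_i|^q\le C(nh)^{(q-2)/2}.$$
Since $q$ is even, expanding the $q$th power shows that the centred sum has the same $q$th moment as under full independence. By (7), this moment is at most $C(nh)^{-q/2}$. □

For $t\notin\mathcal T$, call a window $(t,t+h)$ or $(t-h,t)$ *clean* if it contains no point of $\mathcal T$. If $1/n\le h\le n^{-\alpha/(2k+\alpha)}$, then $h^k\le v(h)$. For a clean window of such a length, Taylor's theorem and Lemma 2 give
$$\|\hat g_h^\pm(t)-g^\circ(t)\|_q\le Cv(h). \tag{9}$$

*Proof of Lemma 1.* Under the hypothesis on $t$, we have $g(t)=g^\circ(t)$ and $x(t)\ge\max\{2/n,2x/3\}$. It is therefore enough to show that
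$$\|\tilde g_h(t)-g^\circ(t)\|_q\le Cv(\min\{h,x(t)\})\qquad\text{whenever }x(t)\ge2/n. \tag{10}$$
From now on write $x=x(t)$ and $y=g^\circ(t)$. If $x\ge h$, both windows are clean and (9) applies.

Let $2/n\le x<h$, and suppose that the nearest point of $\mathcal T$ is $\tau=t+x$. The case $\tau=t-x$ is symmetric. Points of $\mathcal T$ are at least $d-1/n\ge2h$ apart, so all left windows of length at most $h$ are clean. Let $\eta$ be the largest element of $\mathcal H$ not exceeding $x$. Then $\eta>x/2$, and the right window of length $\eta$ is clean. Put
$$U=|\hat g_\eta^+(t)-y|+\sum_{\eta'\in\mathcal H,\ \eta'\ge\eta}|\hat g_{\eta'}^-(t)-y|.$$
By (9) and summation of a geometric series, $\|U\|_q\le Cv(x)$.

Suppose that $D>6U$. For every $\eta'\ge\eta$ in $\mathcal H$ we have $|\hat g^-_{\eta'}-\hat g_h^-|\le2U<D/3$, so $\eta^-<\eta$. Also
$$|\hat g_\eta^+-\hat g_h^+|\ge D-|\hat g_\eta^+-\hat g_h^-|\ge D-2U>D/3,$$
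so $\eta^+\ge\eta$. Thus (3) selects the clean side. In all cases, therefore,
$$|\tilde g_h(t)-y|\le|\hat g_h^-(t)-y|+D\,1_{\{D\le6U\}}\le7U, \tag{11}$$
which proves (10). □

**Lemma 3** *For $g$ and $h$ as in Lemma 1,*
$$\int_{\{t\in[0,1]:\,2/n\le x(t)<h\}}E|\tilde g_h(t)-g^\circ(t)|^2dt\le C\Big(\frac Jn\Big)^\alpha+C\,1_{\{\alpha=1,\,q=2\}}\frac Jn\log\frac nJ.$$

*Proof.* We may assume $h>2/n$. By (10), the integral is at most $CJ\int_{2/n}^h(nx)^{-\alpha}dx$. Since $h\le1/J$, this settles the cases $\alpha<1$ and $q=2$.

Let $\alpha=1$ and $q>2$. We show that each side of each $\tau\in\mathcal T$ contributes at most $C/n$. By symmetry, take $t=\tau-x$. There are polynomials $P_0$ and $P$ of degree less than $k$, not depending on $x$, such that
$$g^\circ(u)=P_0(u)+P(u-\tau)1_{\{u>\tau\}}+O(h^k),\qquad|u-\tau|<2h.$$
Define
$$\Delta(x)=\int_{x/h}^1K(u)P(hu-x)du,$$
a polynomial in $x$ of degree less than $2k$. Both one-sided kernels reproduce $P_0$. So, by Lemma 2, the variable $V=\big|D-|\Delta(x)|\big|$ has $\|V\|_q\le Cv(h)$.

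On $\{D\le6U\}$ we have $|\Delta(x)|\le6U+V$, and $\|6U+V\|_q\le C(nx)^{-1/2}$. Markov's inequality and (11) give
$$E|\tilde g_h(t)-y|^2\le\frac C{nh}+C\Delta(x)^2\Pr\{6U+V\ge|\Delta(x)|\}\le\frac C{nh}+\frac C{nx}\,\psi\big(nx\Delta(x)^2\big),$$
where $\psi(s)=\min\{s,s^{1-q/2}\}\le1$ and $\psi(0)=0$.

It remains to prove that $\int_0^\infty\psi(nx\Delta(x)^2)\,dx/x\le C$. Assume $\Delta\not\equiv0$, and let $z_l$ be its complex roots. The intervals $[|z_l|/2,2|z_l|]$ contribute at most $2k\log4$. Their complement in $(0,\infty)$ consists of at most $2k$ intervals.

On each of these, every factor $|x-z_l|$ is within a factor two of $\max\{x,|z_l|\}$. Hence $nx\Delta(x)^2$ is within a factor $4^{2k}$ of a monomial $Ax^p$, with $A>0$ and $p\ge1$. Replacing it by this monomial changes $\psi$ by a bounded factor, and
$$\int_0^\infty\psi(Ax^p)\frac{dx}x=\frac1p\Big(1+\frac2{q-2}\Big).\qquad\Box$$

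We now turn to $\hat g^*$. Write $R_j=|T_j-y|$, where $y=g^\circ(t)$. By (4), $|T_j^*-y|\le R_j+\lambda_j$. For $i<m$, the point $T_i^*$ lies between $T_{i+1}^*$ and the point of $[T_i-\lambda_i,T_i+\lambda_i]$ nearest to $y$. Hence
$$|T_i^*-y|\le\max\{|T_{i+1}^*-y|,(R_i-\lambda_i)_+\}.$$
Truncation at $\pm M$ cannot increase the error. So, for every $0\le j\le m$,
$$|\hat g^*(t)-y|^2\le(R_j+\lambda_j)^2+\sum_{i<j}(R_i-\lambda_i)_+^2. \tag{12}$$

If $m\ge1$, all the bandwidths $b_0,\dots,b_m$ lie in $[a/3,1/J]$. The numbers $\omega(b_j)$ form a geometric sequence with ratio $2^\gamma\ne1$, so
$$\sum_{j<m}\omega(b_j)\le C\max\{\omega(a),\omega(1/J)\}\le C\rho. \tag{13}$$

*Points with $x(t)\ge b_0$.* Apply (12) with the largest $j\le m$ for which $b_j\le x(t)$. By (9), $\|R_i\|_q\le Cv(b_i)$ for all $i\le j$. Thus, for $i<j$,
$$E(R_i-\lambda_i)_+^2\le\lambda_i^{2-q}ER_i^q\le C\lambda_i^2Jb_i=C\omega(b_i).$$
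By (13), the sum in (12) contributes at most $C\rho$.

For $j<m$, we have $E(R_j+\lambda_j)^2\le C\lambda_j^2$ because $Jb_j\le1$. The points with this value of $j$ have measure at most $8Jb_j$ by (8). They contribute at most $C\omega(b_j)$, and (13) applies again. The points with $j=m$ contribute at most
$$Cv(b_m)^2\le C\{n^{-2k\alpha/(2k+\alpha)}+(J/n)^\alpha\}.$$

*Points with $x(t)<b_0$.* The squared error never exceeds $4M^2$. If $d<3b_0$, then $d<\max\{a,3/n\}$, which forces $a\le3a^*$ and so $\lambda(a)\ge1/3$. Since $b_0\le a$, these points have measure at most $4Ja\le36\,\omega(a)$, as required.

If $d\ge3b_0$, the points with $x(t)<2/n$ contribute at most $CJ/n$. At the remaining points, (12) with $j=0$ bounds the squared error by $2R_0^2+2\lambda_0^2$. The first term is covered by Lemma 3 with $h=b_0$. The second vanishes if $m=0$, and otherwise contributes at most $8\omega(b_0)\le C\rho$. This proves Theorem 1. □

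### 6.2. Proof of Theorem 2

We construct errors satisfying (A) with a constant $\sigma_q\ge1$, depending only on $q$, in place of $\sigma$. They will be standard normal when $\alpha=1$. Since $M$ is arbitrary, multiplying the data by $\sigma/\sigma_q$ then gives the theorem. Each term of (5) is obtained with its own error law, and one takes the law belonging to the largest term.

The reduction is a product-prior argument of Assouad's type. Take $N$ consecutive intervals of equal length, called cells, starting at zero and with endpoints on the design grid. In each cell $g$ may be any one of the shapes $\theta_0,\dots,\theta_L$, and $g=0$ outside the cells. The error vectors of the cells are independent, identically distributed and independent of the remaining errors. Let $P_j$ be the law of the data in a cell with shape $\theta_j$.

**Lemma 4** *Suppose that all the resulting functions belong to $\mathcal G(J,d)$. Suppose also that there are probability measures $\mu_j$ and numbers $\pi_j\ge0$ with $P_0\ge\sum_{j=1}^L\pi_j\mu_j$ and $P_j\ge\mu_j/8$ for $1\le j\le L$. Then the maximal risk of any estimator is at least*
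$$\frac N{32}\sum_{j=1}^L\pi_j\int(\theta_j-\theta_0)^2.$$

*Proof.* Choose the shapes independently, giving $\theta_j$ probability $\pi_j/2$ for $j\ge1$. Since $\sum\pi_j\le1$, the shape $\theta_0$ has probability at least $1/2$. Fix a cell and condition on the data outside it, which are independent of its shape and its data. The Bayes risk on the cell is at least
$$\sum_j\frac{\pi_j}{16}E_{\mu_j}\int\{(\hat g-\theta_0)^2+(\hat g-\theta_j)^2\}\ge\sum_j\frac{\pi_j}{32}\int(\theta_j-\theta_0)^2.$$
Summing over the cells gives the result. □

The next two lemmas give normal errors that occasionally imitate a shift. They start from a shifted law and repair its low-order marginals. This idea is used for random bits by Alon et al. (2007) and O'Donnell and Zhao (2018). Here the repair is explicit and the marginals are normal.

Let $\Phi$ be the standard normal law on $\mathbb R^w$, with coordinates $X_i$, and let $0<\delta\le1$. Put
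$$\xi_i=e^{\delta(X_i-\delta/2)}-1,\qquad Z_i=|X_i-\delta/2|,\qquad\beta_i=e^{\delta Z_i}-1.$$
Then $|\xi_i|\le\beta_i\le\delta Z_ie^{Z_i}$, so $E\beta_i^4$ is at most an absolute constant times $\delta^4$.

The function $1+\xi_i$ is the density of $\mathcal N(\delta,1)$ with respect to $\mathcal N(0,1)$, and $Z_i$ has the same law under both. Hence $E(\xi_i\mid Z_i)=0$ under $\Phi$. Given $Z=(Z_1,\dots,Z_w)$, the $X_i$ are independent and take two values each. Therefore a product of more than $r$ distinct $\xi_i$ is conditionally orthogonal to every function of $r$ coordinates. This yields the following criterion.

**(F)** Suppose that $F\ge0$, and that $F-1$ is a linear combination of products of more than $r$ distinct $\xi_i$, with coefficients depending only on $Z$. Then $F\,d\Phi$ is a probability law with $r$-wise independent standard normal coordinates.

Write $Q^\delta$ for the translate of a law $Q$ by $\delta$ in every coordinate.

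**Lemma 5** *Let $\Lambda\ge\max\{1,w\delta^2\}$. There are probability laws $Q$ and $\nu$ on $\mathbb R^w$ such that*
$$Q\ge p\nu,\qquad Q^\delta\ge\nu/4, \tag{14}$$
*where $p=\kappa\Lambda^{-q/2}$ and $\kappa\in(0,1/2]$ depends only on $q$. Under $Q$, the coordinates are standard normal and $\lfloor q\rfloor$-wise independent. They satisfy (A) with $\alpha=1$ and a constant depending only on $q$.*

*Proof.* Let $r=\lfloor q\rfloor$. Choose an absolute constant $C_1\ge1$ with $E\beta_i^2\le C_1\delta^2/2$. The event $\Omega=\{\sum\beta_i^2\le C_1\Lambda\}$ depends only on $Z$, and $\Phi^\delta(\Omega)=\Phi(\Omega)\ge1/2$ by Markov's inequality.

Put $y_i=\xi_i/(C_1\Lambda)^{1/2}$ and $S=\sum y_i$. Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$ and $e_j=0$ for $j>w$. On $\Omega$ we have $|\sum_iy_i^l|\le1$ for all $l\ge2$. By Newton's identities, $e_j(y)-S^j/j!$ is then a polynomial in $S$ of degree less than $j$, with coefficients bounded in terms of $j$. Since $2r$ is even and exceeds $r$, there is $C_0\ge1$, depending only on $r$, such that
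$$e_{2r}(y)-\sum_{j=0}^r|e_j(y)|\ge-C_0\qquad\text{on }\Omega.$$

Let $\kappa_0=1/(2C_0)$, $p_0=\kappa_0(C_1\Lambda)^{-q/2}$ and $\ell=\prod_i(1+\xi_i)=\sum_je_j(\xi)$. Define $dQ=F\,d\Phi$, where
$$F=1+1_\Omega\Big\{\kappa_0e_{2r}(y)+p_0\Big(\ell-\sum_{j=0}^re_j(\xi)\Big)\Big\}.$$
For $j\le r$ we have $p_0|e_j(\xi)|\le\kappa_0|e_j(y)|$. Hence
$$F\ge\tfrac12+p_01_\Omega\,\ell,$$
and (F) applies. Let $\nu$ be $\Phi^\delta$ conditioned on $\Omega$. Then $Q\ge(p_0/2)\nu$ and $Q^\delta\ge\Phi^\delta/2\ge\nu/4$, which is (14) with $p=p_0/2$.

For the moment bound, note that
$$F\le1+|e_{2r}(y)|+\sum_{j\le r}|e_j(y)|+p_0\ell,\qquad E_\Phi e_j(y)^2=\binom wj(E_\Phi y_1^2)^j\le1.$$
Apply the Cauchy–Schwarz inequality to the terms $|e_j(y)|$, and use $\ell\,d\Phi=d\Phi^\delta$ for the last term. With $C'$ depending only on $q$, this gives
$$E_Q\Big|\sum_{i\in I}X_i\Big|^q\le C'\{|I|^{q/2}+p_0(\delta|I|)^q\}\le2C'|I|^{q/2},$$
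because $p_0(\delta^2|I|)^{q/2}\le p_0\Lambda^{q/2}\le1$. □

**Lemma 6** *Let $w_j=2^{j-1}$ for $1\le j\le L$. There are a law $Q$ on $\mathbb R^{w_L}$ with pairwise independent standard normal coordinates, probability laws $\nu_1,\dots,\nu_L$ and an absolute constant $\kappa'>0$ such that $Q\ge\kappa'\sum_j\nu_j/w_j$. Moreover, the translate of $Q$ by $\delta$ in the first $w_j$ coordinates is at least $\nu_j/8$.*

*Proof.* Put $\beta_0=1$ and
$$\Omega=\Big\{\sum_{i=0}^{w_j}\beta_i^2\le C_2w_j\text{ for all }j\Big\}.$$
By Chebyshev's inequality and $\sum_j1/w_j\le2$, we have $\Phi(\Omega)\ge1/2$ for a large absolute constant $C_2\ge1$. Let $p_j=1/(24C_2w_j)$ and $u_i=\sum_{j:\,w_j\ge i}p_j$.

Fix $Z$ in $\Omega$. All the $\beta_i$ are positive almost surely. Consider the matrix
$$B=\big(\beta_i\beta_{i'}u_{\max(i,i')}\big)_{0\le i,i'\le w_L}=\sum_jp_j\mathbf b_j\mathbf b_j^{T},\qquad\mathbf b_j=(\beta_i1_{\{i\le w_j\}})_{i}.$$
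Its operator norm equals that of the Gram matrix of the vectors $p_j^{1/2}\mathbf b_j$. The entries of the Gram matrix lie between $0$ and $2^{-|j-j'|/2}/24$, so its row sums are below $1/4$. Thus $\|B\|\le1/4$.

We next use a sine transformation, as in Krivine's (1979) proof of Grothendieck's inequality. Let $\Gamma$ have unit diagonal and off-diagonal entries $-\sin(\pi B_{ii'})$. The entries of $\Gamma-I$ are bounded in absolute value by those of $\pi B$. So $\|\Gamma-I\|\le\pi/4$, and $\Gamma$ is a correlation matrix. Let $s_0,\dots,s_{w_L}$ be the signs of an auxiliary $\mathcal N(0,\Gamma)$ vector. By Sheppard's formula,
$$E(s_is_{i'})=(2/\pi)\arcsin\Gamma_{ii'}=-2B_{ii'},\qquad i\ne i'.$$

Define an auxiliary random vector $\zeta=(\zeta_1,\dots,\zeta_{w_L})$ as the following mixture:

* with probability $1/2$, $\zeta_i=s_0s_i/\beta_i$ for all $i$;
* with probability $p_j$, $\zeta_i=1_{\{i\le w_j\}}$ for all $i$, where $1\le j\le L$;
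* with the remaining probability, which exceeds $1/4$, $\zeta=0$.

Then $E\zeta_i=-u_i+u_i=0$. Likewise $E\zeta_i\zeta_{i'}=-u_{\max(i,i')}+u_{\max(i,i')}=0$ for $i\ne i'$. For $Z$ outside $\Omega$, put $\zeta=0$.

Let $F=E_\zeta\prod_i(1+\zeta_i\xi_i)$, the average being over $\zeta$ only. Every factor is nonnegative, and the terms of degrees one and two vanish. So (F) applies with $r=2$. Moreover,
$$F\ge\tfrac14+1_\Omega\sum_jp_j\prod_{i\le w_j}(1+\xi_i).$$
Take $dQ=F\,d\Phi$. Let $\nu_j$ be the translate of $\Phi$ by $\delta$ in the first $w_j$ coordinates, conditioned on $\Omega$. This translate gives $\Omega$ the probability $\Phi(\Omega)\ge1/2$, and both inequalities follow with $\kappa'=1/(48C_2)$. □

We now obtain the three terms of (5). Put $\delta_0=\min\{M,1/2\}$. Errors not otherwise specified are independent standard normal if $\alpha=1$, and zero if $\alpha<1$.

In each construction the errors form independent centred blocks of consecutive indices. If $\alpha=1$, (7) shows that (A) within the blocks implies (A) overall, and $\lfloor q\rfloor$-wise independence is also inherited. If $\alpha<1$, the blocks will have $w$ elements with $\|\varepsilon_i\|_q\le2w^{-\alpha/2}$. By (7), $\|\sum_{i\in I}\varepsilon_i\|_q^2$ is then at most a constant, depending only on $q$, times
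$$w^{-\alpha}|I|\min\{w,|I|\}\le|I|^{2-\alpha}.$$
So (A) holds in this case too.

*The first term.* Let $h=n^{-\alpha/(2k+\alpha)}$ and $w=\lceil nh\rceil$, and take $N=\lfloor n/w\rfloor$ cells of $w$ design points. Fix a nonzero smooth function $\chi$ supported in $(0,1)$, with $|\chi^{(l)}|\le1$ for $0\le l\le k$. Put $\theta_0=0$ and $\theta_1(t)=\delta_0h^k\chi(nt/w)$, with $t$ measured from the left end of the cell. The resulting functions have no jumps and belong to $\mathcal G(J,d)$.

If $\alpha=1$, then $\sum_i\theta_1(t_i)^2\le1$ over a cell, so the measure $\min(P_0,P_1)$ has mass at least $1/2$. If $\alpha<1$, let $\varepsilon_i=\pm\theta_1(t_i)/2$, with one fair sign per cell. Then $|\varepsilon_i|\le h^k=v(h)\le2w^{-\alpha/2}$, and $\min(P_0,P_1)$ again has mass at least $1/2$. Apply Lemma 4 with $\pi_1=1/2$ and $\mu_1$ proportional to $\min(P_0,P_1)$. It gives the lower bound $ch^{2k}=cn^{-2k\alpha/(2k+\alpha)}$.

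*The second term.* We prove the lower bound $c\,\omega(h)$ for any $h\in[a,1/J]$. Put
$$J'=\max\{J,6\},\quad N=\lfloor J'/6\rfloor,\quad L=\lfloor1/(J'h)\rfloor,\quad w=\lceil nh\rceil,\quad\delta=\delta_0\lambda(h)\le\delta_0.$$
If $L=0$, then $J<6$ and $h>1/6$. In that case $\omega(h)\le Cn^{-\alpha}$, which is covered by the first term.

Suppose that $L\ge1$. Let each cell consist of $L+2$ blocks of $w$ design points. The cells fit, since $N(L+2)w\le(J'/6)(3L)(2nh)\le n$. Let $\theta_0=0$. For $1\le j\le L$, let $\theta_j$ equal $\delta$ on the interval of length $w/n$ carrying the $j$th inner block, and zero elsewhere. The resulting functions have at most $2N\le J$ jumps, and all their pieces have length at least $w/n\ge d$.

Give the inner blocks independent errors with a law $Q$ satisfying (14), where $p=\kappa Jh$ and $\kappa\in(0,1/2]$ depends only on $q$. Such a law exists in both cases.

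* If $\alpha=1$, apply Lemma 5 with $\Lambda=(Jh)^{-2/q}\ge1$. Here $w\delta^2\le2\delta_0^2\Lambda\le\Lambda$.
* If $\alpha<1$, take $p=Jh/2$. Let all errors in the block equal $\delta(1-p)$ with probability $p$, and $-\delta p$ otherwise. Let $\nu$ be the point mass at the first of these two vectors. Then (14) holds, and $\|\varepsilon_i\|_q\le2\delta p^{1/q}\le v(h)\le 2w^{-\alpha/2}$.

Write $Q=p\nu+(1-p)Q'$. Let $\mu_j$ be the product of $\nu$ on the $j$th inner block, $Q'$ on the other inner blocks, and the error law on the two outer blocks. Since $Lp\le1/2$, we have $(1-p)^{L-1}\ge1/2$. Therefore
$$P_0\ge\frac p2\sum_{j=1}^L\mu_j,\qquad P_j\ge\frac{\mu_j}8.$$
As $NL\ge1/(24h)$, Lemma 4 gives the lower bound
$$\frac{NLp\,\delta^2w}{64\,n}\ge cJh\lambda(h)^2=c\,\omega(h).$$

*The third term.* Let $\alpha=1$ and $q=2$. If $J<8$, this term is bounded by a constant times the first. Otherwise put $w=\lceil n/J\rceil$ and $L=1+\lfloor\log_2w\rfloor$, and take $N=\lfloor J/8\rfloor$ cells of $4w$ design points. These fit, since $w\le2n/J$.

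Measuring position within a cell in units of $1/n$, define
$$\theta_0=\delta_01_{(w,\,2w]},\qquad\theta_j=\delta_01_{(w,\,2w+w_j]},\quad1\le j\le L.$$
The resulting functions have $2N\le J$ jumps, and all their pieces have length at least $w/n\ge d$.

Give the errors at positions $2w+1,\dots,2w+w_L$ the law of Lemma 6, with $\delta=\delta_0$. All the errors are then pairwise independent and standard normal. Let $\mu_j$ be the law of the cell data under $\theta_0$ when $Q$ is replaced by $\nu_j$. Lemma 4 applies with $\pi_j=\kappa'/w_j$, and gives the lower bound
$$\frac N{32}\sum_{j=1}^L\frac{\kappa'}{w_j}\cdot\frac{\delta_0^2w_j}n\ge c\,\frac Jn\log\frac nJ.$$
This proves Theorem 2. □
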